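# Breaking In-Context Learning at Near-Optimal Loss: A Sharp Threshold for Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Reizinger et al. (2024) showed that in-context learning (ICL) in mixtures of hidden Markov models (HMMs) is $\varepsilon$-non-identifiable: for each large prompt length, some distribution within KL divergence $\varepsilon$ of the data mispredicts at that length. We show that a single mixture of HMMs, $\varepsilon$-close at all document lengths, can mispredict on every long prompt, and we find the earliest prompt length at which failure is possible. We then determine how large a failing model must be. There is an explicit critical error rate $r^*$. Every rate below $r^*$ is reached by adding one concept that does not depend on $\varepsilon$. Reaching a rate above $r^*$ with exponentially high probability takes $\Theta(\log(1/\varepsilon))$ hidden states. Reaching it almost surely still takes $(\log(1/\varepsilon))^{1/3-o(1)}$ states. The lower bounds rest on a coverage result: a small HMM that fits short sequences very well cannot assign much too little probability to any long one.

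## 1 Introduction

| | Reizinger et al. (2024) | Thm. 1 | Thm. 2 |
|---|---|---|---|
| Failing model | one per prompt length | one mixture of HMMs | the data model plus one concept |
| KL $\le\varepsilon$ at | that length | all lengths | all lengths |
| Errors | at that length | on every long prompt | at any rate below $r^*$ |
| Hidden states | not considered | $O(\log(1/\varepsilon))$ | independent of $\varepsilon$ |
| Converse | none | onset; size if $r^*<1$ | $r^*$ is exact |

*Table 1: **Three forms of $\varepsilon$-non-identifiability.** The converses are Thm. 1(c) and Thm. 3.*

Language models with nearly the same test loss can behave very differently downstream (Liu et al., 2023). Reizinger et al. (2024, Prop. 1) made this precise for ICL in the model of Xie et al. (2022). Given $\varepsilon$ and a large number $n$ of examples, they perturb the pre-training distribution $p$ into an $\varepsilon$-close $q_n$ that predicts the wrong label after exactly $n$ examples.

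ICL, however, is defined by a limit $n\to\infty$. If $q_n$ is continued with the conditionals of $p$, it has the same limit as $p$. Moreover, $q_n$ is an edited probability table, so the result does not say whether a model of limited size can fail. **We show that ICL fails permanently for some $\varepsilon$-close mixtures of HMMs, and that the size they need undergoes a phase transition.**

*Where does the transition come from?* Prompts are unusual documents, so $p$ wastes $\Gamma>0$ nats on each example. A model that expects the prompt format can spend those nats on wrong labels, and erring at rate $r$ costs $K(r)$ nats per example. If $K(r)<\Gamma$, the wrong model wins the posterior on its own. If $K(r)>\Gamma$, the correct model must be switched off, and doing so unnoticed requires many states.

Our **contributions** are:

- one $\varepsilon$-close model that fails at all large lengths, with the optimal onset $\log(1/\varepsilon)/\Gamma$ (§3.1);
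- a model of constant size for every error rate below $r^*$ (§3.2);
- lower bounds on the size of every HMM whose error rate is above $r^*$ (§3.3).

## 2 Background

**ICL as Bayesian inference.** Xie et al. (2022) prove ICL for a model that equals a mixture of HMMs exactly. Wies et al. (2023) allow an imperfect model, but require its next-token probabilities to be accurate after every history, which a small KL divergence does not provide. Riechers et al. (2025) derive ICL from next-token training for contexts drawn from the training distribution.

**Non-identifiability.** Later work studies rule extrapolation on ungrammatical prompts (Mészáros et al., 2024) and the linear properties shared by equivalent predictors (Marconato et al., 2024). We know of no earlier strengthening of the ICL proposition of Reizinger et al., and of no converse to it.

**Misspecified mixtures.** A misspecified posterior concentrates on the component closest in KL divergence (Berk, 1966), which need not classify well (Grünwald & Langford, 2007). Wolf et al. (2023) show that an adversarial prompt of length $O(\log(1/\alpha))$ can activate a component of weight $\alpha$. Thm. 2 uses this mechanism. Here the prompts are correctly labelled and not adversarial, and we determine which error rates the mechanism can reach.

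**Weighted automata.** Two automata that agree on all words shorter than their total number of states agree everywhere (see Paz, 1971). Our Lemma 4 is a quantitative form of this fact. We also borrow the discretization of state vectors from Rabin (1963), and the description of the growth of nonnegative matrix products by diagonal entries from Bui (2021).

## 3 Identifiability of ICL in finite-state models

Let $p=\int p_\theta\,dp_0(\theta)$ be a mixture of HMMs with finite state set $\mathcal H$ and finite vocabulary $\mathcal O$, which contains a delimiter $\#$. We write $p(w)$ for the probability that a document starts with $w$, and

$$\mathrm{KL}[p\|q]=\sup_T \mathrm{KL}[p(o_{1:T})\|q(o_{1:T})],\qquad L=\log(1/\varepsilon).$$

An example is a block $z=(x,y,\#)$ with $x\in\mathcal O^{k-1}$, $y\in\mathcal O$ and $k\ge2$. Its first $k$ tokens are generated by the concept $\theta^*$ from a prompt start distribution, and $\mu$ denotes its law. A prompt $S_n=z_1\cdots z_n$ consists of independent examples; $\mathbb P$ and $\mathbb E$ refer to this process. We assume that $\mu(\cdot|x)$ has a unique most likely label $y^*(x)$ for each $x$ in the support $\mathcal X$ of the inputs.

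A model $q$ **errs** on $(S_n,x)$ if $y^*(x)$ is not the unique maximizer of $q(\cdot|S_n,x)$. Undefined conditionals are taken to be uniform. The error rate is

$$E_n(q)=\frac1n\sum_{i=1}^n\mathbf 1[q\text{ errs on }(S_{i-1},x_i)].$$

An in-context learner has $E_n\to0$.

**Assumption 1 (Delimiters).** There is $c\in(0,1)$ such that, under $p_0$-almost every concept and from every hidden state, the next token is $\#$ with probability at most $c$.

**Assumption 2 (Regularity).** The concept set is finite. The prior and all start distributions have full support. Under $\theta^*$, all start and transition probabilities are at least $\beta>0$, and every token is emitted by some state.

**Assumption 3 (Distinguishability).** There is $a>0$ such that almost surely $p(\theta\ne\theta^*|S_n)\le e^{-an}$ for all large $n$.

Assumption 1 is the delimiter bound in the form used in the proof of Reizinger et al. Assumption 2 follows the regularity conditions of Xie et al., and Assumption 3 is the posterior concentration that their distinguishability condition is designed to give. Under these assumptions the **mismatch rate**

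$$\Gamma=\lim_{n\to\infty}\frac1n\mathbb E\log\frac{\mu(S_n)}{p(S_n)}$$

exists and satisfies $\Gamma\ge\log(1/c)$ (Lemma 1).

Asymptotic notation refers to $\varepsilon\to0$. Constants may depend on $p$, $\mu$ and the fixed parameters of a statement, but not on $\varepsilon$. The constants in the lower bounds do not depend on $q$.

### 3.1 Case Study: One model that fails at every length

> **ICL can fail permanently.** An $\varepsilon$-close model can follow any prescribed labelling after about $\log(1/\varepsilon)/\Gamma$ examples, and no such model can depart from $p$ earlier on typical prompts.

**Theorem 1.** *Let $y^\dagger:\mathcal O^{k-1}\to\mathcal O$ be any labelling, let $\varepsilon,\eta\in(0,1)$, and put $L'=\log\frac{\log3}{(1-c)\varepsilon}$.*

*(a) Under Assumption 1, there is a mixture $q$ of HMMs, with prior $p_0$ and $O(L)$ states per concept, such that $\mathrm{KL}[p\|q]\le\varepsilon$ and*

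$$q(y^\dagger(x)|S_n,x)\ge2/3\tag{1}$$

*for all $n\ge\lceil L'/\log(1/c)\rceil$ and all $(S_n,x)$ of positive probability under $p$.*

*(b) Under Assumptions 1–3, there is an HMM $q$ with $O(L)$ states and $\mathrm{KL}[p\|q]\le\varepsilon$ for which (1) holds on every prompt after $O(L)$ examples. With probability $1-o(1)$, (1) holds for all $x$ and all $n\ge(1+\eta)L/\Gamma$.*

*(c) Under Assumptions 1–3, let $q$ be any distribution with $\mathrm{KL}[p\|q]\le\varepsilon$. With probability $1-o(1)$, for all $n\le(1-\eta)L/\Gamma$, the predictions $q(\cdot|S_n,x_{n+1})$ and $p(\cdot|S_n,x_{n+1})$ are within $\varepsilon^{\eta/8}$ in total variation.*

Taking $y^\dagger\neq y^*$ everywhere, (a) implies the proposition of Reizinger et al., with one $q$ in place of all the $q_n$.

*Proof (Sketch).* A finite automaton runs a sequential test for the prompt format. After an alarm, it overwrites labels until the format breaks. Under $p$, alarms are rare and short. Part (c) is a change of measure. See Appx. B. ∎

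### 3.2 Case Study: One additional concept

Let $a_1>a_2$ be the two largest values of $\mu(\cdot|x)$. The least KL cost of erring at $x$ is

$$\kappa(x)=a_1\log\frac{2a_1}{a_1+a_2}+a_2\log\frac{2a_2}{a_1+a_2}\in(0,\log2].$$

The least cost of erring at rate $r$ is therefore

$$K(r)=\min\Big\{\sum_x\mu(x)t_x\kappa(x):\ t\in[0,1]^{\mathcal X},\ \sum_x\mu(x)t_x\ge r\Big\}.$$

This function is continuous and strictly increasing, with $K(0)=0$. The **critical rate** is

$$r^*=\max\{r\in[0,1]:K(r)\le\Gamma\}>0.$$

**Definition 1.** A model $q$ *fails at rate $r$ with exponent $\lambda>0$* if $\mathbb P(E_n(q)<r)\le e^{-\lambda n}$ for all large $n$. How large $n$ must be may depend on $q$.

> **Below $r^*$, closeness costs no states.** One fixed concept destroys ICL, however small its prior weight.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $r<r^*$. There are an HMM $\nu$ and a number $\lambda>0$ such that, for every $\varepsilon\in(0,1)$, the mixture*

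$$q=e^{-\varepsilon}p+(1-e^{-\varepsilon})\nu$$

*has $\mathrm{KL}[p\|q]\le\varepsilon$ and fails at rate $r$ with exponent $\lambda$. If $K(1)<\Gamma$, then $\nu$ can be chosen so that, almost surely, $q$ errs on $(S_n,x)$ for all $x\in\mathcal X$ and all large $n$.*

*Proof (Sketch).* The concept $\nu$ generates prompts, but flips the top label on a periodic schedule costing less than $\Gamma$ nats per example. It therefore overtakes $p$ in the posterior. See Appx. C. ∎

### 3.3 Case Study: The size of a model that errs more often

> **Above $r^*$, small models cannot fail unnoticed.** A small KL divergence and a small state space together cap the error rate, even on prompts far longer than the documents on which the loss is measured.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $r^*<r<1$.*

*(a) For every $\lambda>0$, the least number of states of an HMM $q$ that has $\mathrm{KL}[p\|q]\le\varepsilon$ and fails at rate $r$ with exponent $\lambda$ is $\Theta(L)$.*

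*(b) There is $c'>0$ such that every HMM $q$ with at most $c'(L/\log L)^{1/3}$ states and $\mathrm{KL}[p\|q]\le\varepsilon$ satisfies $\limsup_nE_n(q)\le r$ with probability $1-o(1)$.*

*The lower bounds use the KL constraint only on documents of $O(L)$ tokens.*

A model that errs on every long prompt fails at every rate below 1 with every exponent. So the size in Thm. 1 is optimal whenever $r^*<1$.

*Proof (Sketch).* Erring at rate $r>r^*$ forces $q$ to give prompts exponentially less probability than $p$ does. We show that a small HMM cannot do this. For (a), we bound the spectral radius of an averaged transition matrix from below. For (b), we delete states whose weight grows too fast, extend the fit from short words to exponentially long ones, and reach all words by pumping. See Appx. D. ∎

## 4 Implications for the saturation regime

**Both phases occur.** If $c<1/2$, then $K(1)\le\log2<\Gamma$. So when delimiters are rare, a single extra concept of arbitrarily small weight makes the model eventually wrong on every query.

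For the other phase, take $k=2$ and one concept with three states. They emit, respectively, a fixed input token, one of two labels with probabilities $0.9$ and $0.1$, and $\#$. The chain follows this cycle with probability $1-2\beta$ and makes each other move with probability $\beta$. Let documents and examples both start as if after a delimiter. Then $p(y|S_n,x)=\mu(y|x)$, so $p$ predicts perfectly. As $\beta\to0$, we have $\Gamma=O(\beta\log(1/\beta))$, while $K(r)\to r(0.9\log1.8+0.1\log0.2)$. Hence $r^*\to0$.

**Model size as an inductive bias.** Since $r^*>0$, no bound on size that leaves room for $\nu$ makes exact ICL identifiable. Such a bound does cap the damage at $r^*$ as $\varepsilon\to0$, and the cap is low when prompts resemble the pre-training data.

## 5 Discussion: open directions

We do not treat the boundary case $r=r^*$, and our size bounds concern HMMs only.

**Research questions.**

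**Question 5.1.** For almost sure failure above $r^*$, Thms. 1 and 3(b) place the number of states between $L^{1/3-o(1)}$ and $O(L)$. Is the upper bound tight, as it is under Definition 1?

**Question 5.2.** Does a similar threshold hold for the width or numerical precision of a Transformer?

## 6 Conclusion

ICL is $\varepsilon$-non-identifiable within the class of HMM mixtures, and the failure can be permanent. The mismatch rate $\Gamma$ determines both when failure can begin and which error rates a model of bounded size can reach.

## A Notation and basic estimates

Let $\mathcal Z$ be the set of all blocks $(x,y,\#)$, and let $\mathcal A\subseteq\mathcal Z$ be the support of $\mu$. The length $|w|$ of a word over $\mathcal Z$ counts examples. Write $p_*=p_{\theta^*}$ and

$$\psi_w(h)=p_*(w\,|\,h_1=h),\qquad\pi(w)=\max_h\psi_w(h),\qquad\Pi(w)=\max_{\theta,h}p_\theta(w\,|\,h_1=h).$$

By the Markov property, $\pi$ and $\Pi$ are submultiplicative. Under Assumption 2, the chain of $\theta^*$ moves to a state that maximizes $\psi_w$ with probability at least $\beta$, whatever the past. Hence, for all words $u,w$ and some constant $b\in(0,1)$,

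$$\beta\pi(u)\pi(w)\le\pi(uw)\le\pi(u)\pi(w),\qquad\beta\pi(w)\le p_*(w|u)\le\pi(w),\qquad b^{|w|}\le p_*(w)\le\pi(w).\tag{2}$$

**Lemma 1.** *Under Assumptions 1–3, $\Gamma$ exists and $\Gamma\ge\log(1/c)$. For each $F\in\{\pi,\Pi,p\}$, the variable $\frac1n\log(\mu(S_n)/F(S_n))$ converges to $\Gamma$ in mean and almost surely. For every $\xi>0$, it deviates from $\Gamma$ by more than $\xi$ with probability exponentially small in $n$.*

*Proof.* The sequence $\mathbb E\log\pi(S_n)$ is subadditive, so the limit of the means exists for $F=\pi$. Cut $S_n$ into blocks of $m$ examples. By (2), $\log\pi(S_n)$ is within $(n/m)\log(1/\beta)+O(m)$ of a sum of $\lfloor n/m\rfloor$ bounded i.i.d. variables. Hoeffding's inequality, with $m$ large, gives the claims for $\pi$.

By Assumption 2, $\pi\le\Pi$ and $p\le\Pi\le Cp$ for a constant $C$. By Assumption 3, almost surely $p(S_n)\le2\pi(S_n)$ for large $n$. So all three variables have the same limit, almost surely and, being bounded, in mean. The lower tails of $\Pi(S_n)$ and $p(S_n)$ follow from that of $\pi(S_n)$. The upper tails follow from Hoeffding's inequality, because $\log\Pi(S_n)$ is at most the sum of $\log\Pi$ over the blocks.

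Finally, $\sum_{w\in\mathcal Z^n}p(w)\le c^n$, so Jensen's inequality gives $\Gamma\ge\log(1/c)$. ∎

## B Proof of Theorem 1

Step 1 turns an alarm rule into a model. Steps 2 and 3 choose the rule, and Step 4 proves the converse.

**Step 1.** A *monitor* is a deterministic finite automaton that reads the tokens. It switches off forever if a token at a position divisible by $k+1$ is not $\#$. While on, it may raise an alarm at the end of an example. Every label position after the alarm and before switching off is called *overwritten*.

The model $q$ draws $\theta$ and the hidden path as $p$ does. At an overwritten position with input $x$, it emits $y^\dagger(x)$ with probability $2/3$ and otherwise emits from the hidden state. Elsewhere it always emits from the hidden state. Given $\theta$, this is an HMM whose state consists of the original state, the monitor state (including the current input) and the emitted token. The monitor state is a function of the past tokens, so (1) holds at every overwritten position.

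Let $V(w)$ count the overwritten positions of $w$. Comparing path by path gives $q(w)\ge3^{-V(w)}p(w)$. Each overwritten position after the first requires one more delimiter, which has conditional probability at most $c$ under $p$. Therefore

$$\mathrm{KL}[p\|q]\le\log3\cdot\mathbb E_pV\le\frac{\log3}{1-c}\,p(\text{alarm}).$$

It suffices to ensure $p(\text{alarm})\le e^{-L'}$.

**Step 2.** Raise the alarm after $n_1=\lceil L'/\log(1/c)\rceil$ examples. This takes $O(L)$ states, and $p(\text{alarm})\le c^{n_1}\le e^{-L'}$. This proves (a).

**Step 3.** We use a rounded version of the sequential test of Wald (1945). Give each $w\in\mathcal Z^m$ the score

$$\sigma(w)=\Big\lfloor\log\Big(\frac{\mu(w)}{2\Pi(w)}+\frac{c^{-m}}2\Big)\Big\rfloor.$$

By Lemma 1, we can fix $m$ so large that $\sigma\ge1$ everywhere and $\mathbb E\sigma(S_m)>m\Gamma/(1+\eta)$. The monitor adds the scores of consecutive blocks and raises the alarm when the total reaches $\lceil L'\rceil$. It has $O(L)$ states.

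For every history $u$, we have $p(w|u)\le\Pi(w)$ and $\sum_{w\in\mathcal Z^m}p(w|u)\le c^m$. Hence

$$\sum_{w\in\mathcal Z^m}p(w|u)e^{\sigma(w)}\le1.$$

So the exponential of the total, set to zero once the monitor is off, is a nonnegative supermartingale under $p$. The maximal inequality gives $p(\text{alarm})\le e^{-L'}$.

On every prompt, the alarm comes within $m\lceil L'\rceil$ examples. By the law of large numbers, it comes within $(1+\eta)L/\Gamma$ examples with probability $1-o(1)$. This proves (b).

**Step 4.** Let $\Delta_n$ be the KL divergence from $p(\cdot|S_n,x_{n+1})$ to $q(\cdot|S_n,x_{n+1})$. The chain rule gives

$$\sum_n\sum_{S_n,x_{n+1}}p(S_nx_{n+1})\Delta_n\le\varepsilon.$$

Let $G$ be the event that $\mu(S_nx_{n+1})\le e^{(1-\eta/2)L}p(S_nx_{n+1})$ for all $n\le(1-\eta)L/\Gamma$. Since $p(S_nx_{n+1})\ge p(S_{n+1})$, Lemma 1 gives $\mathbb P(G)\to1$. Changing measure,

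$$\mathbb E\Big[\mathbf 1_G\sum_{n\le(1-\eta)L/\Gamma}\Delta_n\Big]\le\varepsilon^{\eta/2}.$$

By Markov's inequality, the sum is at most $\varepsilon^{\eta/4}$ with probability $1-o(1)$. Pinsker's inequality gives (c). ∎

## C Proof of Theorem 2

**Step 1: the concept.** Since $r<r^*$, there are rationals $t_x\in[0,1]$ with $\sum_x\mu(x)t_x>r$ and $\sum_x\mu(x)t_x\kappa(x)<\Gamma$. Let $B$ be a common denominator, and put $F_i=\{x:(i\bmod B)<Bt_x\}$.

Obtain $\nu_i$ from $\mu$ by replacing, for each $x\in F_i$, the two largest label probabilities by their average. The mean of $\mathrm{KL}[\mu\|\nu_i]$ over one period is $\sum_x\mu(x)t_x\kappa(x)$. Now perturb the $B$ distributions slightly, so that:

- each is positive on $\mathcal O^{k+1}$;
- the runner-up label strictly beats $y^*(x)$ for $x\in F_i$;
- the mean divergence $D$ remains below $\Gamma$.

Let $\nu$ draw its $i$-th block independently from $\nu_i$. It is an HMM whose state records $i\bmod B$ and the current partial block. Since $q\ge e^{-\varepsilon}p$, we have $\mathrm{KL}[p\|q]\le\varepsilon$.

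**Step 2: the posterior.** Put $\xi=(\Gamma-D)/3$. By Lemma 1 and Hoeffding's inequality, $p(S_n)\le e^{-\xi n}\nu(S_n)$ except with probability $O(e^{-\lambda_1n})$, where $\lambda_1>0$ does not depend on $\varepsilon$. On this event,

$$\frac{q(S_nxy)}{(1-e^{-\varepsilon})\nu(S_n)}=\nu_{n+1}(x,y)+O(e^{-\xi n}/\varepsilon).$$

So for large $n$, the model errs on every $x\in F_{n+1}$.

**Step 3: the rate.** Choose $\zeta>0$ with $(1-\zeta)\sum_x\mu(x)t_x>r$. Take a union bound over $\zeta n\le i\le n$ in Step 2, and apply Hoeffding's inequality to the indicators $\mathbf 1[x_i\in F_i]$. This gives $\mathbb P(E_n<r)\le e^{-\lambda n}$ for large $n$, with $\lambda$ independent of $\varepsilon$.

If $K(1)<\Gamma$, take $t\equiv1$ and apply the Borel–Cantelli lemma in Step 2. ∎

## D Proof of Theorem 3

The upper bound in (a) is Thm. 1(a). The lower bounds take four steps.

- **Step 1:** frequent errors force a low likelihood.
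- **Step 2:** after a short prefix, $q$ approximates the single HMM $p_*$.
- **Step 3:** with few states, a high likelihood is not exponentially unlikely. This gives (a).
- **Step 4:** with fewer states still, every prompt has a high likelihood. This gives (b).

### Step 1: Errors cost likelihood

**Lemma 2.** *For $r^*<r\le1$ there is $\eta_0>0$ such that, for every $q$ and all large $n$,*

$$\mathbb P\big(E_n(q)\ge r\ \text{ and }\ q(S_n)\ge e^{-\eta_0n}\pi(S_n)\big)\le e^{-\eta_0n}.$$

*Proof.* Put $\xi=(K(r)-\Gamma)/5>0$. Fix $x$, write $\mu_x=\mu(\cdot|x)$, and let $v$ be a label distribution with $v(y')\ge v(y^*(x))$ for some $y'\neq y^*(x)$. Let $\bar v$ be $\mu_x$ with the probabilities of these two labels averaged. Then $\mathbb E_{\mu_x}[v/\bar v]\le1$. Also $\mathrm{KL}[\mu_x\|\bar v]\ge\kappa(x)$, because the formula for $\kappa$ is decreasing in $a_2\in(0,a_1]$.

For $\gamma\in(0,1)$, Hölder's inequality gives

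$$\mathbb E_{\mu_x}(v/\mu_x)^\gamma\le\big(\mathbb E_{\mu_x}(\bar v/\mu_x)^{\gamma/(1-\gamma)}\big)^{1-\gamma}=e^{-\gamma\mathrm{KL}[\mu_x\|\bar v]+O(\gamma^2)}.$$

There are finitely many pairs $(x,y')$. So we can fix $\gamma$ such that this is always at most $e^{-\gamma(\kappa(x)-\xi)}$.

Write $q(S_n)/\mu(S_n)$ as a product of conditional likelihood ratios for inputs, labels and delimiters. By Jensen's inequality, the $\gamma$-th power of each ratio has conditional mean at most 1. At an error, the label ratio obeys the stronger bound above. With $W_n=\sum_{i\le n}\kappa(x_i)\mathbf 1[q\text{ errs on }(S_{i-1},x_i)]$, we get

$$\mathbb E\Big[\Big(\frac{q(S_n)}{\mu(S_n)}e^{W_n-\xi n}\Big)^\gamma\Big]\le1.$$

Outside an event of exponentially small probability, the following three statements hold.

1. $\log(q(S_n)/\mu(S_n))\le-W_n+2\xi n$, by Markov's inequality.
2. $\log(\mu(S_n)/\pi(S_n))\le(\Gamma+\xi)n$, by Lemma 1.
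3. The empirical law of the inputs is within $\zeta$ of $\mu$ in $\ell_1$, where $\zeta>0$ is fixed with $K(r-\zeta)-\zeta\ge K(r)-\xi$.

Suppose also that $E_n\ge r$, and let $t_x$ be the fraction of occurrences of $x$ at which $q$ errs. Statement 3 gives $\sum_x\mu(x)t_x\ge r-\zeta$, and then $W_n\ge(K(r)-\xi)n$. Adding statements 1 and 2 gives $q(S_n)\le e^{-\xi n}\pi(S_n)$. Take $\eta_0$ smaller than $\xi$ and the three exponents. ∎

### Step 2: Reduction to one concept

**Lemma 3.** *There are $j=\Theta(L)$, $\ell=\Theta(L)$ and an event of probability $1-o(1)$, determined by $u=S_j$, on which the following holds. Every $q$ with $\mathrm{KL}[p\|q]\le\varepsilon$ has $q(u)>0$, and $f=q(\cdot|u)$ and $f_*=p_*(\cdot|u)$ satisfy*

$$|f(w)-f_*(w)|\le e^{-\ell}\pi(w)\qquad\text{for all }w\in\mathcal A^*\text{ with }|w|\le\ell.\tag{3}$$

*Proof.* Take $j=\lfloor L/(4\log(1/b))\rfloor$ and the event $p(\theta\ne\theta^*|u)\le e^{-aj}$. By (2), $p(u)\ge p_0(\theta^*)\varepsilon^{1/4}$. By Pinsker's inequality, $p$ and $q$ differ by at most $\sqrt\varepsilon$ on each word. So $q(u)>0$ for small $\varepsilon$, and

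$$|f(w)-f_*(w)|\le2\sqrt\varepsilon/p(u)+e^{-aj}=e^{-\Omega(L)}.$$

This is at most $(b/e)^\ell$ if $\ell$ is a sufficiently small multiple of $L$. ∎

This is the only use of the KL constraint, and it involves $(k+1)(j+\ell)=O(L)$ tokens.

If $q$ has $s$ states, then $f(w)=\alpha M_w\mathbf 1$. Here $\alpha$ is a probability row vector, the $M_z$ are nonnegative substochastic $s\times s$ matrices, and $M_{z_1\cdots z_n}=M_{z_1}\cdots M_{z_n}$.

For a set $U$ of states, obtain $\alpha^U$ and $M_z^U$ by zeroing all entries that involve a state outside $U$. Put $f^U(w)=\alpha^UM^U_w\mathbf 1\le f(w)$. Matrix norms are maximum absolute row sums, and all words below are over $\mathcal A$.

### Step 3: Coverage with non-negligible probability

**Proposition 1.** *For every $\eta>0$ there is $C$ with the following property. If (3) holds with $\ell\ge Cs$, then there are a word $u'$ and a number $c_f>0$, both depending on $f$, such that for infinitely many $n$,*

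$$\mathbb P\big(f(u'S_n)\ge c_fe^{-\eta n}\pi(S_n)\big)\ge c_fe^{-\eta n}.$$

*Proof.* Fix $m$ with $(\beta/4)^{1/m}\ge e^{-\eta/2}$. Choose $J=O(s)$, $J\ge s$, with $2^J>4(8b^{-m}/\beta)^s$. Put

$$\tau=\frac{\beta b^{Jm}}{4(Jm+1)s},\qquad U=\{h:(\alpha M_w)(h)\ge\tau\text{ for some }|w|\le Jm\}.$$

Note that $\log(1/\tau)=O(s)$. For large $C$, (2) and (3) give $\beta\pi/2\le f\le2\pi$ on words of length at most $\ell$, and $\ell\ge2Jm$.

*Lower bound on the mean.* For $|w|=Jm$, the paths that visit a state outside $U$ contribute at most $(Jm+1)s\tau\le\beta\pi(w)/4$ to $f(w)$. So $f^U(w)\ge\beta\pi(w)/4$. Define

$$Q=\sum_{|w|=m}\frac{\mu(w)}{\pi(w)}M_w^U.$$

Then $\|Q\|\le b^{-m}$, and (2) gives $\alpha^UQ^J\mathbf 1\ge\beta^J/4$.

Let $\lambda_1,\dots,\lambda_s$ be the eigenvalues of $Q$, and let $\varrho$ be its spectral radius. Newton interpolation and the Cayley–Hamilton theorem give

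$$Q^J=\sum_{i=0}^{s-1}\mathsf h_{J-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{l=1}^i(Q-\lambda_lI).$$

Here the complete homogeneous polynomial $\mathsf h_{J-i}$ has $\binom Ji$ monomials. If $\varrho\le\beta/4$, then

$$\|Q^J\|\le2^J(\beta/4)^J(8b^{-m}/\beta)^s<\beta^J/4,$$

which is a contradiction. So $\varrho>\beta/4$.

Take a nonnegative right eigenvector for $\varrho$ whose largest entry is 1, attained at $h$. Then $h\in U$ and $(Q^i\mathbf 1)(h)\ge\varrho^i$ for all $i$. For $n=im$, submultiplicativity of $\pi$ shows that $X_n=(M^U_{S_n}\mathbf 1)(h)/\pi(S_n)$ satisfies

$$\mathbb EX_n\ge(Q^i\mathbf 1)(h)\ge e^{-\eta n/2}.$$

*Uniform upper bound.* Each $h'\in U$ has a word $u_{h'}$ of length at most $Jm$ with $(\alpha M_{u_{h'}})(h')\ge\tau$. For $|w|\le\ell-Jm$,

$$\tau(M_w\mathbf 1)(h')\le f(u_{h'}w)\le2\pi(w).$$

Cutting an arbitrary word into pieces of this length and using (2),

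$$\|M_w^U\|\le(2/(\beta\tau))^{\lceil|w|/(\ell-Jm)\rceil}\pi(w).$$

For large $C$, this gives $X_n\le C_fe^{\eta n/2}$ with $C_f=2/(\beta\tau)$.

The two bounds imply $\mathbb P(X_n\ge e^{-\eta n/2}/2)\ge e^{-\eta n}/(2C_f)$. Finally, $f(u_hS_n)\ge\tau X_n\pi(S_n)$, so we may take $u'=u_h$. ∎

**Proof of Thm. 3(a).** Take $\eta<\min(\lambda,\eta_0)$, fix a prefix $u$ from Lemma 3, and suppose $s\le\ell/C$. The prompt starts with $uu'$ with positive probability, and $\pi(uu'w)\le\pi(w)$. So for some $c_q>0$ and infinitely many $n$,

$$\mathbb P\big(q(S_n)\ge e^{-\eta_0n}\pi(S_n)\big)\ge c_qe^{-\eta n}.$$

By Lemma 2, $\mathbb P(E_n<r)\ge c_qe^{-\eta n}-e^{-\eta_0n}>e^{-\lambda n}$ infinitely often. A model that fails at rate $r$ with exponent $\lambda$ therefore has $s>\ell/C=\Omega(L)$. ∎

### Step 4: Coverage of every prompt

For $g:\mathcal A^*\to\mathbb R$, define the shift $(T_vg)(w)=g(vw)$. The *rank* of $g$ is the dimension of the span of its shifts. A function given by products of $d\times d$ matrices has rank at most $d$.

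**Lemma 4 (Extrapolation).** *Let $g$ have rank at most $d$, and let $\varrho\ge1$ and $\delta>0$. Suppose that $g(w)/(\varrho^{|w|}\pi(w))$ is bounded, and that $|g(w)|\le\delta\pi(w)$ for $|w|<d$. Then for all $n\ge1$ and $|w|\le n$,*

$$|g(w)|\le\Lambda(n)\,\delta\,\varrho^{|w|}\pi(w),\qquad\text{where }\Lambda(n)=e(18dn/\beta^2)^d.$$

*Proof.* For $t>0$, put $\omega(w)=(e^t\varrho)^{|w|}\pi(w)$ and $\|g'\|=\sup_w|g'(w)|/\omega(w)$. Then $\|T_vg'\|\le\omega(v)\|g'\|$. The function $G(t)=\|g\|$ is bounded on $t>0$, and the supremum defining it is attained.

*Claim: if $G(t)>\delta$ and the supremum is attained at $w=z_1\cdots z_m$, then $m\ge1$ and $G(t)\le\delta(9m/\beta^2)^d$.*

We have $m\geq1$ because $|g(\emptyset)|\le\delta$. Put $G=G(t)$ and $\gamma=\beta^2/(3m)$. We build subspaces $V_1\subset V_2\subset\cdots$ of the span of the shifts, with $\dim V_j=j$, such that

$$|g'(v)|\le\sigma_j\|g'\|\omega(v)\quad\text{for }g'\in V_j,\ |v|\le d-j,\qquad\text{where }\sigma_j=(\delta/G)(3/\gamma)^{j-1}.\tag{4}$$

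Start with $V_1=\mathbb Rg$. Suppose that some unit vector $g'\in V_j$ and some letter $z$ give a function $g''=T_zg'/\omega(z)$ at distance more than $\gamma$ from $V_j$. Adjoin $g''$ to form $V_{j+1}$. We have $\|g''\|\le1$, and $|g''(v)|\le\sigma_j\omega(v)$ for $|v|\le d-j-1$. Every unit vector of $V_{j+1}$ equals $\xi g''$ plus an element of $V_j$ of norm at most $1+1/\gamma$, with $|\xi|\le1/\gamma$. Since $1+2/\gamma\le3/\gamma$, (4) is preserved. The process stops at some $V=V_j$ with $j\le d$.

Put $g_0=g$. By the stopping rule, we can choose $g_i\in V$ with

$$\|g_i-T_{z_i}g_{i-1}\|\le\gamma\omega(z_i)\|g_{i-1}\|.$$

Let $H_i=\|g_i\|/(G\omega(z_{1:i}))$. Telescoping and using (2) twice,

$$\frac{\|g_i-T_{z_{1:i}}g\|}{G\omega(z_{1:i})}\le\frac{\gamma}{\beta^2}\sum_{l<i}H_l=\frac1{3m}\sum_{l<i}H_l.$$

By induction, $H_i\le(1+\frac1{3m})^i<\frac32$ for $i\le m$. So the left side is at most $\frac12$ at $i=m$. Evaluate at the empty word, where $|T_wg|$ equals $G\omega(w)$. By (4), $1\le\frac12+\frac32\sigma_d$. Hence $G\le3\delta(9m/\beta^2)^{d-1}$, which proves the claim.

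Now put $Y(t)=(\beta^2/9)(G(t)/\delta)^{1/d}$, and suppose $Y(t_0)>2d/t_0$ at $t_0=1/n$. Whenever $G(t)>\delta$, the claim gives a maximizer of length at least $Y(t)$. So decreasing $t$ by $d/Y(t)$ multiplies $G$ by at least $e^d$, and $Y$ by at least $e$. Starting from $t_0$, these decrements sum to at most $\frac e{e-1}d/Y(t_0)<t_0$. Thus $G$ is unbounded on $(0,t_0]$, a contradiction. Hence $G(1/n)\le\delta(18dn/\beta^2)^d$, and the lemma follows. ∎

**Proposition 2.** *For every $\eta>0$ there is $C$ with the following property. Put $d=s+|\mathcal H|$. If (3) holds with $\ell\ge Cd^3\log d$, then*

$$f(w)\ge\tfrac\beta4e^{-\eta|w|}f_*(w)\qquad\text{for every }w\in\mathcal A^*.$$

*Proof.* Decreasing $\ell$ preserves (3), so assume $\ell=\lceil Cd^3\log d\rceil$. Put $N=d^{C_1d}$ and $m=2\ell N$. The integer $C_1$ is chosen in part (ii), and $C$ is then taken large in terms of $C_1$. Unless stated otherwise, implied constants depend only on $p$, $\mu$ and $\eta$.

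*(i) Deleting states.* For a set $U$ of states, define

$$\delta_U=e^{-\ell}+\max_{|w|<d}\frac{|f^U(w)-f_*(w)|}{\pi(w)},\qquad B(h,h')=\max_{|w|=m}\frac{M_w^U(h,h')}{\pi(w)}.$$

Let $\chi$ be the larger of 1 and the greatest geometric mean of the entries of $B$ along a simple cycle. Then $\chi\le b^{-m}$. Define $\varrho$ by $\varrho^m=s\chi/\beta$, so that $1\le\varrho\le s/(\beta b)$.

Every path splits into simple cycles and one simple path. So the entries of $B^i/(s\chi)^i$ are bounded in $i$. By (2), $\|M^U_w\|/(\varrho^{|w|}\pi(w))$ is then bounded in $w$. Lemma 4 therefore applies to $f^U-f_*$ with $\delta=\delta_U$, and to each function $w\mapsto(M^U_w\mathbf 1)(h)$ with $\delta=b^{-d}$.

Suppose $\chi>e^\ell$. An optimal cycle gives a state $h\in U$ and a word $w$ of length $im$, with $1\le i\le s$, such that $M_w^U(h,h)\ge\chi^i\pi(w)$. For $|v|<d$, Lemma 4 yields

$$(\alpha^UM_v^U)(h)\,\chi^i\pi(w)\le f^U(vw)\le\pi(w)\big[1+\Lambda(d+sm)\,\delta_U\,\varrho^d(s\chi/\beta)^i\big].$$

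Dividing by $\chi^i\pi(w)$ and using $\chi^{-i}\le e^{-\ell}\le\delta_U$ gives $(\alpha^UM_v^U)(h)\le\delta_Um^{O(d)}$. Deleting $h$ changes $f^U$ on words shorter than $d$ by at most $d$ times this bound. Since $\pi\ge b^d$ on those words,

$$\delta_{U\setminus\{h\}}\le\delta_Um^{O(d)}.$$

Start with all states, where $\delta_U\le2e^{-\ell}$, and repeat. After at most $s$ deletions we reach a set $U$ with

$$\chi\le e^\ell,\qquad\delta_U\le e^{-\ell}m^{O(d^2)}.$$

We have $\log m=O(C_1d\log d+\log\ell)$. So for large $C$, both $\varrho^N=(s\chi/\beta)^{1/(2\ell)}\le e$ and $e\Lambda(N)\delta_U\le\beta/2$ hold. Lemma 4 now gives, for all $|w|\le N$,

$$\tfrac\beta2\pi(w)\le f^U(w)\le2\pi(w),\qquad\|M_w^U\|\le R\,\pi(w),\qquad\text{where }R=e\Lambda(N)b^{-d}=N^{O(d)}.\tag{5}$$

*(ii) Rounding.* Put $\tau=\beta^2/(4(N+1)sR)$. Obtain $\alpha_\emptyset$ from $\alpha^U$ by zeroing the entries below $\tau$. Obtain $\alpha_{wz}$ from $\alpha_wM_z^U$ by zeroing the entries below $\tau\pi(wz)$.

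For $|w|\le N$, (2) and (5) show that the discarded entries contribute at most $(N+1)s\tau R\pi(w)/\beta=\beta\pi(w)/4$ to $f^U(w)$. Hence

$$\alpha_w\mathbf 1\ge\tfrac\beta4\pi(w)\ge\tfrac\beta4f_*(w).\tag{6}$$

The nonzero entries of $\alpha_w/f_*(w)$ lie in $[\tau,2/\beta]$.

Let $\phi_w$ be the law of the next hidden state of $p_*$ given $uw$. Its entries lie in $[\beta,1]$, and $f_*(wv)=f_*(w)\,\phi_w\psi_v$.

The *type* of $w$ records, for each of the $d$ entries of $\alpha_w/f_*(w)$ and $\phi_w$, whether it is zero and, if not, the integer part of $2/\eta$ times its logarithm. Words of length at most $N$ have at most $(O(d\log N))^d=(O(C_1d^2\log d))^d$ types. Choose $C_1$ so that this is at most $N$ for all $d\ge2$.

The set of types of words of length at most $n$ cannot grow at each of $N$ consecutive steps. So for some $n<N$, every word of length at most $n+1$ shares its type with a word of length at most $n$.

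*(iii) Pumping.* We show by induction on $|v|$ that, for all $|w|\le n$,

$$\alpha_wM_v^U\mathbf 1\ge\tfrac\beta4e^{-\eta|v|}f_*(wv).$$

The base case is (6). Let $v=zv'$, and let $w'$ have length at most $n$ and the same type as $wz$. Then

$$\begin{aligned}\alpha_wM_v^U\mathbf 1&\ge\alpha_{wz}M^U_{v'}\mathbf 1\ge e^{-\eta/2}\frac{f_*(wz)}{f_*(w')}\,\alpha_{w'}M^U_{v'}\mathbf 1\\&\ge\tfrac\beta4e^{-\eta/2-\eta|v'|}f_*(wz)\,\phi_{w'}\psi_{v'}\\&\ge\tfrac\beta4e^{-\eta|v|}f_*(wz)\,\phi_{wz}\psi_{v'}=\tfrac\beta4e^{-\eta|v|}f_*(wv).\end{aligned}$$

Taking $w=\emptyset$ proves the proposition, since $f(v)\ge\alpha_\emptyset M_v^U\mathbf 1$. ∎

**Proof of Thm. 3(b).** Take $\eta=\eta_0/2$. If $c'$ is small and $s\le c'(L/\log L)^{1/3}$, then $Cd^3\log d\le\ell$ for small $\varepsilon$. On the event of Lemma 3, Proposition 2 and (2) give

$$q(S_n)\ge q(u)\tfrac{\beta^2}4e^{-\eta n}\pi(S_n)\ge e^{-\eta_0n}\pi(S_n)$$

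for all large $n$. By Lemma 2 and the Borel–Cantelli lemma, almost surely on this event $E_n(q)<r$ for all large $n$. The event has probability $1-o(1)$ and does not depend on $q$. ∎
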